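\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\argmin}{argmin}
\newcommand{\sym}{\mathbb S}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\CC}{\mathcal C}
\newcommand{\oC}{\overline{C}}
\newcommand{\oy}{\overline{y}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A diagonal Newton-type method with dimension-free convergence for the nearest correlation matrix problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

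\begin{abstract}
\noindent We prove that the nearest correlation matrix problem can be solved to any fixed relative accuracy with a number of spectral decompositions that depends neither on the order nor on the entries of the given matrix. One decomposition yields a correlation matrix within twice the optimal distance. At most $2\lceil 4/\eps\rceil$ decompositions yield one within $1+\eps$ times the optimal distance, together with a lower bound certifying it. The method modifies the diagonal Newton iteration of Armijo, Bello-Cruz and Haeser. It is given by closed formulas and needs no line search and no linear system. Its analysis rests on a new inequality for the projection onto the positive semidefinite cone under diagonal perturbations. We also prove global linear convergence, combine the method with quadratically convergent Newton steps, and treat general strictly convex quadratic objectives. Explicit examples show that the unmodified iteration can cycle, and that for a fixed relative accuracy alternating projections can need a number of steps proportional to the order of the matrix.
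\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Our subject is the projection equation
\begin{equation}\label{eq:proj}
\diag\big(P(G+\Diag(y))\big)=e,\qquad y\in\R^n,
\end{equation}
where $G$ is a symmetric $n\times n$ matrix, $e$ is the vector of ones, and $P$ is the projection onto the cone $\sym^n_+$ of positive semidefinite matrices. It is the optimality condition of the nearest correlation matrix problem
\begin{equation}\label{eq:ncm}
\begin{matrix}
\text{min} & \frac12\|C-G\|^2,\\
\text{s.t.} & \diag(C)=e,\\
& C\in\sym^n_+,
\end{matrix}
\end{equation}
posed in the Frobenius norm. We write $\CC$ for the feasible set, $\oC$ for the solution, and $\delta=\|\oC-G\|$ for the optimal distance.

Problem \eqref{eq:ncm} is commonly solved by alternating projections \cite{Higham:2002,HS:Anderson}, by dual gradient or quasi-Newton methods \cite{Malick:2004,Boyd:2005}, or by the semi-smooth Newton method \cite{Qi:2006,Borsdorf:2010}; see \cite{Noferini:2026} for a recent survey. Every step of these methods requires a spectral decomposition, so it is natural to ask how many decompositions are needed. The available answers depend on the instance. Quadratic convergence of Newton's method is a local statement. The standard global estimates for dual gradient methods, accelerated or not, involve the norm of the solution of \eqref{eq:proj}, which can be of order $\sqrt n\,\delta$. Interior-point methods have a bound of $O(\sqrt n\log(n/\eps))$ iterations \cite{Daili:2022}. Even estimating $\delta$ is a recognized problem. Higham and Strabi\'c \cite{HS:bounds} derived estimates from one spectral decomposition, and proved them accurate within a factor $1+n\sqrt n$ when $G$ has unit diagonal and entries in $[-1,1]$.

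Our starting point is an iteration of Armijo, Bello-Cruz and Haeser \cite[Section 5]{ABH:2024}. With $X^k=G+\Diag(y^k)$, it can be written as
\begin{equation}\label{eq:abh}
y^{k+1}_i=y^k_i+\frac{1-P(X^k)_{ii}}{V(X^k)_{ii}},\qquad i=1,\dots,n,
\end{equation}
where $V(X)$ is the spectral projector associated with the positive eigenvalues of $X$. Its attraction is that the Newton system is diagonal. The convergence theorems of \cite{ABH:2024} do not cover it, because the KKT operator of \eqref{eq:ncm} violates their hypotheses and multiplication by $V(X)$ is in general not a Clarke Jacobian of $P$. In fact, \eqref{eq:abh} can cycle (Section \ref{sec:examples}).

A small change turns \eqref{eq:abh} into a method whose guarantee is the same for all instances. Let $X=U\Lambda U^T$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and define
\begin{equation}\label{eq:h}
h_i(X)=\min_{m}\ \frac{1-\sum_{a\le m}U_{ia}^2\lambda_a}{\sum_{a\le m}U_{ia}^2},\qquad i=1,\dots,n,
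\end{equation}
where $m\in\{1,\dots,n\}$ ranges over the indices with a positive denominator. The step in \eqref{eq:abh} is this quotient with $m$ fixed at the number of positive eigenvalues. We let each coordinate choose its own $m$, and we halve the step:
\begin{equation}\label{eq:iter}
y^{k+1}=y^k+\tfrac12h(X^k),\qquad k\in\N.
\end{equation}
The same numbers $h_i=h_i(X)$ define a matrix $C(X)$ by
\begin{equation}\label{eq:C}
C(X)_{ij}=P\big(X+\min\{h_i,h_j\}\Id\big)_{ij}.
\end{equation}
Our main result is that $C(X)$ is always a correlation matrix and that, for every $n$, every symmetric $G$ and every $\eps>0$, the iteration started at $y^0=0$ satisfies
\begin{equation}\label{eq:main}
\|C(X^0)-G\|\le2\delta\qquad\text{and}\qquad\min_{0\le k<2\lceil4/\eps\rceil}\|C(X^k)-G\|\le(1+\eps)\delta.
\end{equation}
An iteration costs one spectral decomposition, one matrix product and $O(n^2)$ further operations. To our knowledge, no bound independent of the instance was known for iterations of this cost, for any fixed approximation factor.

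Three earlier ideas are related to ours. The number $h_i(X)$ solves the scalar equation $P(X+t\Id)_{ii}=1$. With the matrix exponential in place of $P$, this equation gives the iteration of Archakov and Hansen \cite{AH:2021,AH:2026}. In that setting the Golden--Thompson inequality provides a separable majorant; its direct analogue is false for $P$, and we prove a substitute. Piecewise linear scalar equations of the same kind appear in quadratically regularized optimal transport \cite{Lorenz:2021}. Finally, our construction of the majorant was suggested by Rumin's layer-cake proof of Lieb--Thirring inequalities \cite{Rumin:2011}.

After fixing notation, we prove in Section \ref{sec:proj} the properties of the projection on which everything else depends. Section \ref{sec:method} contains the proof of \eqref{eq:main} and the results on linear and quadratic convergence. Section \ref{sec:quad} deals with quadratic programming over $\CC$. In Section \ref{sec:examples} we compare the method with earlier ones on examples that can be computed by hand, and we show that the order $1/\eps$ is sharp for iteration \eqref{eq:iter}.

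%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\subsection{Notations and preliminaries}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $\N=\{0,1,\dots\}$ and $t_+=\max\{t,0\}$, and let $e_1,\dots,e_n$ be the canonical basis of $\R^n$. Some of our matrices are not symmetric, so we use $\langle A,B\rangle=\trace(A^TB)$ and its norm $\|\cdot\|$ on all of $\R^{n\times n}$. The spectral norm is $\|\cdot\|_2$. On the space $\sym^n$ of symmetric matrices, $A\preceq B$ means $B-A\in\sym^n_+$. The vector $\diag(A)$ is the diagonal of $A$, and $\Diag(y)$ is the diagonal matrix built from $y$.

If $X=U\Lambda U^T$, then $P(X)=U\Lambda_+U^T$. Hence $P(X)-X=P(-X)$ and $P(X)P(-X)=0$. We shall use the following consequence.

\begin{lemma}\label{lem:dom}
If $A\preceq B$, then $\|P(A)\|\le\|B\|$, with equality only if $B=P(A)$.
\end{lemma}

\begin{proof}
We have $\langle P(A),B-P(A)\rangle=\langle P(A),B-A\rangle\ge0$, so $\|B\|^2\ge\|P(A)\|^2+\|B-P(A)\|^2$.
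\end{proof}

Twice the dual function of problem \eqref{eq:ncm} is
$$d(y)=\|G\|^2-\|P(G+\Diag(y))\|^2+2\langle e,y\rangle.$$

\begin{theorem}[Duality and Newton's method \cite{Malick:2004,Qi:2006}]\label{thm:known}
The function $d$ is concave, and its gradient
$$\nabla d(y)=2\big(e-\diag(P(G+\Diag(y)))\big)$$
is $2$-Lipschitz. Equation \eqref{eq:proj} has a unique solution $\oy$, which satisfies $P(G+\Diag(\oy))=\oC$ and $d(\oy)=\delta^2$. For $y$ near $\oy$, the point $\mathcal N(y)$ given by one semi-smooth Newton step for \eqref{eq:proj}, with any Clarke Jacobian, is well defined and satisfies $\|\mathcal N(y)-\oy\|=O(\|y-\oy\|^2)$.
\end{theorem}

The proof of \eqref{eq:main} does not use Theorem \ref{thm:known}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{On the projection mapping under diagonal perturbations}\label{sec:proj}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

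A spectral decomposition of $X$ gives $P(X+t\Id)$ for all scalars $t$, but it does not give $P(X+\Diag(h))$. We therefore treat the perturbation as a scalar in each column separately. Throughout this section, $X=U\Lambda U^T\in\sym^n$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, the vector $h\in\R^n$ is arbitrary, and
$$H=\Diag(h),\qquad Y=P(X),\qquad Z=Y-X=P(-X).$$
Let $W$ be the matrix whose $j$-th column is $P(X+h_j\Id)e_j$. Equivalently,
\begin{equation}\label{eq:W}
(U^TW)_{aj}=U_{ja}(\lambda_a+h_j)_+ .
\end{equation}
This matrix is not symmetric in general. We shall make it symmetric in two ways, by reflecting one of its triangles either in the canonical basis or in the eigenbasis of $X$. The first way will give a primal feasible point, and the second a dual bound. Both are controlled by the next lemma.

\begin{lemma}\label{lem:min}
For $A\in\sym^n$ and $t\in\R^n$, the matrix $B$ with entries $B_{ij}=P(A+\min\{t_i,t_j\}\Id)_{ij}$ is positive semidefinite.
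\end{lemma}

\begin{proof}
Let $\tau_1<\dots<\tau_m$ be the distinct entries of $t$. Put $A_0=0$ and $A_l=P(A+\tau_l\Id)$. These matrices are diagonal in an eigenbasis of $A$, which shows that $A_0\preceq A_1\preceq\dots\preceq A_m$. Let $D_l$ be the diagonal matrix with $(D_l)_{ii}=1$ if $t_i\ge\tau_l$ and $(D_l)_{ii}=0$ otherwise. The $(i,j)$ entry of the positive semidefinite matrix
$$\sum_{l=1}^mD_l(A_l-A_{l-1})D_l$$
is a telescoping sum over the indices $l$ with $\tau_l\le\min\{t_i,t_j\}$, and so it equals $B_{ij}$.
\end{proof}

\begin{theorem}\label{thm:ineq}
With the notation above, the following statements hold.
\begin{itemize}
\item[{\bf(i)}] $\langle X+H,W\rangle=\|W\|^2$ and $\langle Z,W\rangle\ge0$.
\item[{\bf(ii)}] The matrix $C$ with entries $C_{ij}=P(X+\min\{h_i,h_j\}\Id)_{ij}$ is positive semidefinite, has the same diagonal as $W$, and satisfies
$$\big\|C-\tfrac12(W+W^T)\big\|=\big\|\tfrac12(W-W^T)\big\|\le\|W-Y\|.$$
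\item[{\bf(iii)}] For every $\omega\in[0,1]$,
\begin{equation}\label{eq:major}
\|P(X+\omega H)\|^2\le\|Y\|^2+2\omega\langle Y,W-Y\rangle+2\omega^2\|W-Y\|^2.
\end{equation}
\item[{\bf(iv)}] For $\omega=1$, inequality \eqref{eq:major} is strict unless $W=Y$.
\end{itemize}
\end{theorem}

\begin{proof}
The $j$-th column of $X+H$ is $(X+h_j\Id)e_j$. Thus, by \eqref{eq:W}, both $\langle X+H,W\rangle$ and $\|W\|^2$ equal $\sum_{j,a}U_{ja}^2(\lambda_a+h_j)_+^2$. Likewise, $\langle Z,W\rangle=\sum_{j,a}U_{ja}^2(-\lambda_a)_+(\lambda_a+h_j)_+\ge0$. This gives item (i).

For item (ii), Lemma \ref{lem:min} shows that $C\in\sym^n_+$. Each entry $C_{ij}$ is one of the numbers $W_{ij}$ and $W_{ji}$, so its distance to their mean is $\frac12|W_{ij}-W_{ji}|$. The last inequality holds because $\frac12(W-W^T)$ is the skew-symmetric part of $W-Y$.

To prove item (iii), write $\widetilde A=U^TAU$ for any matrix $A$. By \eqref{eq:W},
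$$\widetilde W_{ab}=\sum_jU_{ja}(\lambda_a+h_j)_+U_{jb}=P(\widetilde H+\lambda_a\Id)_{ab}.$$
Define $M\in\sym^n$ by
$$\widetilde M_{ab}=P\big(\widetilde H+\max\{\lambda_a,\lambda_b\}\Id\big)_{ab},$$
so that $\widetilde M_{ab}=\widetilde W_{ab}$ for $a\le b$. The $(a,b)$ entries of $\Lambda$ and of $\max\{\lambda_a,\lambda_b\}\Id$ agree. The identity $P(A)-A=P(-A)$ therefore gives
$$(\widetilde M-\Lambda-\widetilde H)_{ab}=P\big(-\widetilde H+\min\{-\lambda_a,-\lambda_b\}\Id\big)_{ab}.$$
By Lemma \ref{lem:min}, $X+H\preceq M$. Since also $X\preceq Y$, we have $X+\omega H\preceq Y+\omega(M-Y)$, and Lemma \ref{lem:dom} yields
\begin{equation}\label{eq:M1}
\|P(X+\omega H)\|^2\le\|Y\|^2+2\omega\langle Y,M-Y\rangle+\omega^2\|M-Y\|^2.
\end{equation}
Put $E=\widetilde W-\widetilde Y$. The matrix $\widetilde Y$ is diagonal, and $\widetilde M$ and $\widetilde W$ have the same diagonal, so $\langle Y,M\rangle=\langle Y,W\rangle$. Moreover,
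\begin{equation}\label{eq:M2}
\|M-Y\|^2=\sum_aE_{aa}^2+2\sum_{a<b}E_{ab}^2\le2\|E\|^2=2\|W-Y\|^2.
\end{equation}
Substituting into \eqref{eq:M1} proves \eqref{eq:major}.

For item (iv), suppose that \eqref{eq:major} is an equality for $\omega=1$. Equality in \eqref{eq:M1} gives $M=P(X+H)\in\sym^n_+$, and equality in \eqref{eq:M2} means that $E$ is strictly upper triangular. We show that column $b$ of $E$ vanishes, for $b=n,n-1,\dots,1$. Assume this for the columns after $b$. Then row $b$ of $E$ vanishes.

If $\lambda_b\le0$, then $\widetilde M_{bb}=0$. Since $\widetilde M$ is positive semidefinite, $E_{ab}=\widetilde M_{ab}=0$ for all $a<b$. If $\lambda_b>0$, the vanishing of row $b$ and \eqref{eq:W} give $U_{jb}((\lambda_b+h_j)_+-\lambda_b)=0$ for all $j$. Hence $h_j=0$, and so $(W-Y)e_j=0$, whenever $U_{jb}\ne0$. It follows that $(W-Y)Ue_b=0$. In both cases column $b$ vanishes, and we conclude that $W=Y$.
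\end{proof}

For $\omega=\frac12$, inequality \eqref{eq:major} reads
$$\big\|P\big(X+\tfrac12\Diag(h)\big)\big\|^2\le\frac12\|P(X)\|^2+\frac12\sum_{j=1}^n\|P(X+h_j\Id)e_j\|^2.$$
The right-hand side is separable in $h$, and equality holds at $h=0$. The direct analogue of the Golden--Thompson inequality would be $\|P(X+H)\|^2\le\|W\|^2$. It fails for $n=2$, $X=ee^T$ and $h=(1,-1)$, where the two sides are $3+2\sqrt2$ and $11/2$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{A diagonal Newton-type method for the nearest correlation matrix problem}\label{sec:method}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We now choose $h$ so that $W$ has unit diagonal. This is always possible, and it leads to formula \eqref{eq:h}.

\begin{proposition}[The step is well defined]\label{prop:step}
For every $X\in\sym^n$, the number $h_i(X)$ is the unique solution $t$ of $P(X+t\Id)_{ii}=1$. The mapping $X\mapsto h(X)$ is continuous, and $C(X)\in\CC$.
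\end{proposition}

\begin{proof}
Since the eigenvalues are ordered,
$$\varphi_i(t):=P(X+t\Id)_{ii}=\sum_aU_{ia}^2(\lambda_a+t)_+=\max_{0\le m\le n}\ \sum_{a\le m}U_{ia}^2(\lambda_a+t).$$
This function is nondecreasing, has range $[0,\infty)$, and is strictly increasing where it is positive. It takes the value $1$ exactly once, at the first point where one of the affine functions in the maximum does. That point is \eqref{eq:h}. Continuity of the root follows from strict monotonicity and from the continuity of $P(X+t\Id)_{ii}$ in $(X,t)$. For $h=h(X)$ we have $\diag(W)=e$, so $C(X)\in\CC$ by Theorem \ref{thm:ineq}(ii).
\end{proof}

Given $U$ and $\Lambda$, cumulative sums give $h(X)$ in $O(n^2)$ operations. By \eqref{eq:W}, one matrix product then gives $W$, from which the entries of $C(X)$ are copied.

The left derivative of $\varphi_i$ at $0$ is $V(X)_{ii}$. Thus the step in \eqref{eq:abh} is one scalar Newton step for the equation $\varphi_i(t)=1$, which \eqref{eq:h} solves exactly. The two steps coincide whenever $\max_i|h_i(X)|<\min_a|\lambda_a|$.

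For the rest of this section, given $y\in\R^n$, we put $X=G+\Diag(y)$ and $h=h(X)$, and we let $H$, $Y$, $Z$, $W$ be as in Section \ref{sec:proj}. The usual expression for the duality gap remains valid for matrices that are neither symmetric nor semidefinite.

\begin{lemma}\label{lem:gap}
For every $y\in\R^n$ and every $B\in\R^{n\times n}$ with $\diag(B)=e$,
\begin{equation}\label{eq:gap}
\|B-G\|^2=d(y)+\|B-Y\|^2+2\langle B,Z\rangle.
\end{equation}
In particular, $\|Y-\oC\|^2\le\delta^2-d(y)$, and the superlevel sets of $d$ are bounded.
\end{lemma}

\begin{proof}
Since $\langle e,y\rangle=\langle B,X-G\rangle$ and $Z=Y-X$, the right-hand side of \eqref{eq:gap} expands to $\|G\|^2+\|B\|^2-2\langle B,G\rangle$. The inequality follows by taking $B=\oC$, because $\langle\oC,Z\rangle\ge0$. Taking $B=\Id$ shows that a lower bound on $d(y)$ bounds $\|Y\|$ and $\trace(Z)$, and hence $X=Y-Z$.
\end{proof}

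Applying \eqref{eq:gap} to $B=W$, we obtain the computable quantity
\begin{equation}\label{eq:Delta}
\Delta(y):=\|W-G\|^2-d(y)=\|W-Y\|^2+2\langle W,Z\rangle\ge\|W-Y\|^2.
\end{equation}
The next two propositions show that a large $\Delta(y)$ forces a large increase of $d$, while a small $\Delta(y)$ forces $C(X)$ to be nearly optimal.

\begin{proposition}[Ascent without line search]\label{prop:ascent}
For every $y\in\R^n$ and $\omega\in[0,1]$,
\begin{equation}\label{eq:ascent}
d(y+\omega h)-d(y)\ge2\omega(1-\omega)\|W-Y\|^2+2\omega\langle W,Z\rangle.
\end{equation}
In particular, $d(y+\frac12h)\ge d(y)+\frac12\Delta(y)$. If $\omega\in(0,1]$ and $y$ does not solve \eqref{eq:proj}, then $d(y+\omega h)>d(y)$.
\end{proposition}

\begin{proof}
From $\diag(W)=e$ and Theorem \ref{thm:ineq}(i), we get $\langle e,h\rangle=\langle H,W\rangle=\|W\|^2-\langle Y-Z,W\rangle$. Therefore
$$\langle e,h\rangle-\langle Y,W-Y\rangle=\|W-Y\|^2+\langle W,Z\rangle.$$
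Since $d(y+\omega h)-d(y)=2\omega\langle e,h\rangle+\|Y\|^2-\|P(X+\omega H)\|^2$, inequality \eqref{eq:major} gives \eqref{eq:ascent}. If $y$ does not solve \eqref{eq:proj}, then $\diag(Y)\ne e$, so $W\ne Y$. Strict ascent follows from \eqref{eq:ascent} when $\omega<1$, and from Theorem \ref{thm:ineq}(iv) when $\omega=1$.
\end{proof}

\begin{proposition}[Stopping criterion]\label{prop:stop}
Suppose that $d(y)\ge0$, and let $\ell(y)=\sqrt{d(y)+\frac12\Delta(y)}$. Then
\begin{equation}\label{eq:cert}
\ell(y)\le\delta\le\|C(X)-G\|\le\ell(y)+\sqrt{\Delta(y)},
\end{equation}
and
\begin{equation}\label{eq:two}
\|C(X)-G\|\le\sqrt2\,\|W-G\|\le2\ell(y).
\end{equation}
\end{proposition}

\begin{proof}
We omit the argument $y$. By Proposition \ref{prop:ascent} and Lemma \ref{lem:gap}, $\ell^2\le d(y+\frac12h)\le\delta^2$. The second inequality in \eqref{eq:cert} holds because $C(X)\in\CC$.

Let $p$ and $q$ be the norms of the symmetric and skew-symmetric parts of $W-G$. By Theorem \ref{thm:ineq}(ii) and \eqref{eq:Delta},
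$$\|C(X)-G\|\le p+q,\qquad q^2\le\Delta,\qquad p^2+q^2=\|W-G\|^2=\ell^2+\tfrac12\Delta.$$
If $q^2\ge\Delta/2$, then $p\le\ell$, and so $p+q\le\ell+\sqrt\Delta$. Otherwise,
$$p+q\le\ell+\sqrt{\Delta/2-q^2}+q\le\ell+\sqrt\Delta.$$
This proves \eqref{eq:cert}. Finally, $d(y)\ge0$ means that $\Delta/2\le\ell^2$. Hence $(p+q)^2\le2(p^2+q^2)\le4\ell^2$, which gives \eqref{eq:two}.
\end{proof}

Since $d(0)=\|P(-G)\|^2\ge0$, the proposition applies before any step is taken. It determines the distance to the set of correlation matrices up to an absolute constant.

\begin{theorem}[One spectral decomposition]\label{thm:one}
Let $G=U\Lambda U^T\in\sym^n$ and
$$\eta=\Big(\sum_{j,a=1}^nU_{ja}^2\,\big(\max\{h_j(G),-\lambda_a\}\big)^2\Big)^{1/2}.$$
Then $C(G)$ is a correlation matrix and
$$\frac{\eta}{\sqrt2}\le\delta\le\|C(G)-G\|\le\sqrt2\,\eta\le2\delta.$$
\end{theorem}

\begin{proof}
At $y=0$, formula \eqref{eq:W} gives $\|W-G\|=\eta$. Now use \eqref{eq:cert} and \eqref{eq:two}.
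\end{proof}

To count iterations we need an elementary lemma, which will be used again in Section \ref{sec:quad}.

\begin{lemma}\label{lem:seq}
Let $\beta\ge1$ and $\eps>0$. Suppose that $0=\ell_{-1}\le\ell_0\le\ell_1\le\cdots$ and that, for all $k\in\N$,
$$\ell_k\le\sigma\le c_k\qquad\text{and}\qquad(c_k-\ell_k)^2\le\beta(\ell_k^2-\ell_{k-1}^2).$$
Then $\sigma-\ell_{k-1}\le\frac{2\beta}{k+2\beta}\,\sigma$ for all $k\in\N$, and $c_k\le(1+\eps)\ell_k$ for some $k<2\lceil2\beta/\eps\rceil$.
\end{lemma}

\begin{proof}
If $\sigma=0$, all terms vanish. Otherwise put $a_k=1-\ell_k/\sigma$, so that $a_{-1}=1$. The hypotheses give
$$a_k^2\le2\beta(1-a_k)(a_{k-1}-a_k).$$
Adding $a_k(a_{k-1}-a_k)$ to both sides and using $2\beta\ge1$, we get $a_ka_{k-1}\le2\beta(a_{k-1}-a_k)$. Thus $1/a_k\ge1/a_{k-1}+1/(2\beta)$ as long as $a_k>0$, which proves the first claim.

Let $N=\lceil2\beta/\eps\rceil$. By the first claim, $\sigma/\ell_{N-1}\le1+2\beta/N\le1+\eps$. Suppose that $c_k>(1+\eps)\ell_k$ for $k=N,\dots,2N-1$. For these indices,
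$$\frac{\eps^2}{\beta}<1-\frac{\ell_{k-1}^2}{\ell_k^2}\le2\log\frac{\ell_k}{\ell_{k-1}}.$$
Summing gives $N\eps^2/\beta<2\log(\sigma/\ell_{N-1})\le2\eps$, contrary to the choice of $N$.
\end{proof}

We can now prove the main result. We allow any step that is at least as good as \eqref{eq:iter}, so that the theorem can also serve to globalize other methods.

\begin{theorem}[Dimension-free convergence]\label{thm:main}
Let $G\in\sym^n$ and $\eps>0$ be arbitrary. Let $\{y^k\}$ be generated by \eqref{eq:iter} from $y^0=0$, or more generally let it be any sequence with
\begin{equation}\label{eq:better}
d(y^0)\ge0\qquad\text{and}\qquad d(y^{k+1})\ge d\big(y^k+\tfrac12h(X^k)\big),\quad k\in\N.
\end{equation}
Then, for some $k<2\lceil4/\eps\rceil$, the correlation matrix $C(X^k)$ satisfies
\begin{equation}\label{eq:test}
\|C(X^k)-G\|\le(1+\eps)\,\ell(y^k)\le(1+\eps)\,\delta.
\end{equation}
Moreover,
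\begin{equation}\label{eq:rate}
\|P(X^k)-\oC\|^2\le\delta^2-d(y^k)\le\frac{8\delta^2}{k+4},\qquad k\in\N.
\end{equation}
\end{theorem}

\begin{proof}
By Proposition \ref{prop:ascent}, $d(y^k)\ge0$ for all $k$. Put $\ell_{-1}=0$, $\ell_k=\ell(y^k)$ and $c_k=\|C(X^k)-G\|$. The same proposition gives $\ell_{k-1}^2\le d(y^k)$, so that $\ell_k^2-\ell_{k-1}^2\ge\frac12\Delta(y^k)\ge0$. By \eqref{eq:cert},
$$\ell_k\le\delta\le c_k\qquad\text{and}\qquad(c_k-\ell_k)^2\le\Delta(y^k)\le2(\ell_k^2-\ell_{k-1}^2).$$
Lemma \ref{lem:seq} with $\beta=2$ and $\sigma=\delta$ gives \eqref{eq:test}. It also gives
$$\delta^2-d(y^k)\le\delta^2-\ell_{k-1}^2\le2\delta(\delta-\ell_{k-1})\le\frac{8\delta^2}{k+4}.$$
The first inequality in \eqref{eq:rate} is contained in Lemma \ref{lem:gap}.
\end{proof}

The first inequality in \eqref{eq:test} involves only quantities computed during the iteration, so it can be used as a stopping test.

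We turn to the behavior of the iterates for a fixed matrix $G$. Here every starting point is allowed, as is every step length up to the full step.

\begin{theorem}[Global and linear convergence]\label{thm:linear}
For every $y^0\in\R^n$ and $\omega\in(0,1]$, the sequence $y^{k+1}=y^k+\omega h(X^k)$ converges to $\oy$, and $C(X^k)\to\oC$. With $\nu=\|\oC\|_2+\frac12\sup_k\|X^k\|_2$, which is finite,
\begin{equation}\label{eq:linear}
\|y^k-\oy\|^2\le\nu\big(\delta^2-d(y^k)\big),\qquad
\delta^2-d(y^{k+1})\le\Big(1-\frac{\omega(1-\omega)}{2\nu}\Big)\big(\delta^2-d(y^k)\big).
\end{equation}
If $G$ has unit diagonal and entries in $[-1,1]$, $y^0=0$ and $\omega=\frac12$, then the factor in \eqref{eq:linear} is at most $1-\frac1{13n}$.
\end{theorem}

\begin{proof}
The values $d(y^k)$ are nondecreasing and at most $\delta^2$, so they converge, and $\{y^k\}$ is bounded by Lemma \ref{lem:gap}. By continuity, every accumulation point $y$ satisfies $d(y+\omega h)=d(y)$. Proposition \ref{prop:ascent} then gives $y=\oy$. Hence $y^k\to\oy$, $h(X^k)\to0$ and $C(X^k)\to\oC$.

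Now let $y$ be arbitrary, and put $\gamma=\delta^2-d(y)=\|Y-\oC\|^2+2\langle\oC,Z\rangle$. The matrix $\overline X=G+\Diag(\oy)$ satisfies $\overline X\,\oC=\oC^2$, and $\oC$ has unit diagonal. Therefore
$$y-\oy=\diag\big((X-\overline X)\oC\big)=\diag\big((Y-\oC-Z)\oC\big).$$
The columns of $\oC^{1/2}$ are unit vectors, so $\|\diag(A\oC)\|\le\|A\oC^{1/2}\|$ for every matrix $A$. Using $Z^2\preceq\|Z\|_2Z$, $\|Z\|_2\le\|X\|_2$ and the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:eb}
\|y-\oy\|^2\le\Big(\|\oC\|_2^{1/2}\|Y-\oC\|+\|Z\|_2^{1/2}\langle\oC,Z\rangle^{1/2}\Big)^2\le\Big(\|\oC\|_2+\tfrac12\|X\|_2\Big)\gamma.
\end{equation}
This proves the first estimate in \eqref{eq:linear}. Since $\nabla d(y)=2\diag(W-Y)$, concavity gives, at $y=y^k$,
$$\gamma\le\|\nabla d(y)\|\,\|y-\oy\|\le2\|W-Y\|\sqrt{\nu\gamma}.$$
Thus $\|W-Y\|^2\ge\gamma/(4\nu)$, and the second estimate follows from \eqref{eq:ascent}.

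For the last statement, fix $i$ and $k$, and let $A=X^k+h_i(X^k)\Id$. From $P(A)_{ii}=1$ we get $A_{ii}\le1$ and
$$2-A_{ii}=\big((A^2)^{1/2}\big)_{ii}\le\|Ae_i\|\le\sqrt{A_{ii}^2+n}.$$
Squaring gives $A_{ii}\ge1-n/4$. Hence $y_i^k+h_i(X^k)=A_{ii}-1$ lies in $[-n/4,0]$, and by induction so does $y_i^k$. It follows that $\|X^k\|_2\le5n/4$. Since $\|\oC\|_2\le n$, we have $\nu\le13n/8$.
\end{proof}

The case $\omega=1$ also gives local convergence of the original iteration \eqref{eq:abh} when $\overline X$ is nonsingular. Indeed, the two iterations then coincide near $\oy$. The sets $\{y\mid d(y)\ge\delta^2-t\}$ are invariant under the full step, and by \eqref{eq:eb} they shrink to $\oy$ as $t\downarrow0$.

Finally, step \eqref{eq:iter} can replace the line search in the method of Qi and Sun \cite{Qi:2006}.

\begin{corollary}[Dimension-free and quadratic convergence]
Let $y^0=0$, and let $y^{k+1}$ be whichever of $y^k+\frac12h(X^k)$ and $\mathcal N(y^k)$ has the larger value of $d$, the second point being discarded if it is not defined. Then the conclusions of Theorem \ref{thm:main} hold, and $y^k\to\oy$ Q-quadratically.
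\end{corollary}

\begin{proof}
The sequence satisfies \eqref{eq:better} and is bounded by Lemma \ref{lem:gap}. By \eqref{eq:rate} and \eqref{eq:eb}, it converges to $\oy$. Define $\nu$ as in Theorem \ref{thm:linear}. For large $k$, inequality \eqref{eq:eb} and Theorem \ref{thm:known} give
\[
\|y^{k+1}-\oy\|^2\le\nu\big(\delta^2-d(\mathcal N(y^k))\big)\le\nu\|\mathcal N(y^k)-\oy\|^2=O(\|y^k-\oy\|^4).\qedhere
\]
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Application to quadratic conic programming}\label{sec:quad}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $Q\colon\sym^n\to\sym^n$ be self-adjoint and positive definite, with condition number $\kappa=\lambda_{\max}(Q)/\lambda_{\min}(Q)$, and write $\|A\|_Q^2=\langle A,QA\rangle$. We consider the problem
\begin{equation}\label{eq:qp}
\begin{matrix}
\text{min} & \frac12\|C-G\|_Q^2,\\
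\text{s.t.} & C\in\CC.
\end{matrix}
\end{equation}
Up to a constant, every strictly convex quadratic objective has this form. The weighted nearest correlation matrix problems of \cite{Higham:2002}, with positive weights, are particular cases.

Our tool is a single step of the method, regarded as a mapping on $\sym^n$:
$$T(A)=P\big(A+\tfrac12\Diag(h(A))\big).$$

\begin{proposition}\label{prop:cut}
For all $A\in\sym^n$ and $B\in\CC$,
\begin{equation}\label{eq:cut}
\|T(A)-B\|^2\le\|A-B\|^2-\tfrac14\|C(A)-A\|^2.
\end{equation}
\end{proposition}

\begin{proof}
We use the results of Section \ref{sec:method} with $A$ in the role of $G$. Identity \eqref{eq:gap} at $y=\frac12h(A)$ gives $\|A-B\|^2-\|T(A)-B\|^2\ge d(\frac12h(A))$. By Proposition \ref{prop:ascent} and \eqref{eq:two}, $d(\frac12h(A))\ge\ell(0)^2\ge\frac14\|C(A)-A\|^2$.
\end{proof}

We first record a consequence of independent interest. Suppose that $G$ estimates an unknown correlation matrix. Replacing $G$ by $\oC$ never increases the Frobenius error of the estimate, whatever the unknown matrix is. A correlation matrix with the same property can be computed at an absolute linear rate.

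\begin{theorem}[Dimension-free linear convergence to a correlation matrix]\label{thm:fejer}
For every $G\in\sym^n$, the sequence $A^0=G$, $A^{k+1}=T(A^k)$ converges to a matrix $A^\infty\in\CC$, and
$$\|A^k-A^\infty\|\le2\Big(\frac34\Big)^{k/2}\delta\quad\text{for all }k\in\N,\qquad\|A^\infty-B\|\le\|G-B\|\quad\text{for all }B\in\CC.$$
\end{theorem}

\begin{proof}
Let $B^k$ be the point of $\CC$ nearest to $A^k$. Since $C(A^k)\in\CC$, inequality \eqref{eq:cut} with $B=B^k$ gives $\dist(A^{k+1},\CC)^2\le\frac34\dist(A^k,\CC)^2$. It also shows that $\|A^j-B\|$ is nonincreasing in $j$ for every $B\in\CC$. Hence, for $j\ge k$,
$$\|A^j-A^k\|\le\|A^j-B^k\|+\|B^k-A^k\|\le2\dist(A^k,\CC)\le2(3/4)^{k/2}\delta.$$
The sequence is therefore Cauchy, and all claims follow by passing to the limit.
\end{proof}

The limit $A^\infty$ is not claimed to be $\oC$. To solve \eqref{eq:qp}, we keep track of $G$ by the outer approximation scheme of Haugazeau \cite{Haugazeau:1968}. Let $\mathcal H(A)$ be the set of all $B\in\sym^n$ that satisfy \eqref{eq:cut}. The quadratic terms in $B$ cancel, so $\mathcal H(A)$ is defined by one linear inequality. Starting from $A^0=G$, let
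\begin{equation}\label{eq:haug}
\begin{aligned}
\mathcal G_k&=\{B\in\sym^n\mid\langle B-A^k,Q(A^k-G)\rangle\ge0\},\\
A^{k+1}&=\argmin\{\|B-G\|_Q\mid B\in\mathcal G_k\cap\mathcal H(A^k)\}.
\end{aligned}
\end{equation}
This is a projection onto the intersection of two half-spaces. An iteration requires two spectral decompositions and a fixed number of matrix products and applications of $Q$ and $Q^{-1}$.

\begin{theorem}[Dimension-free convergence for quadratic objectives]
Iteration \eqref{eq:haug} is well defined. For every $\eps>0$, there is $k<2\lceil8\kappa/\eps\rceil$ such that the correlation matrix $C(A^k)$ satisfies
$$\|C(A^k)-G\|_Q\le(1+\eps)\|A^{k+1}-G\|_Q\le(1+\eps)\min_{B\in\CC}\|B-G\|_Q.$$
\end{theorem}

\begin{proof}
We have $\mathcal G_0=\sym^n$. If $\CC\subseteq\mathcal G_k$, then $\CC\subseteq\mathcal G_k\cap\mathcal H(A^k)$ by Proposition \ref{prop:cut}. Thus $A^{k+1}$ exists, and its optimality condition says that $\mathcal G_k\cap\mathcal H(A^k)\subseteq\mathcal G_{k+1}$. By induction, all these sets contain $\CC$.

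Put $\sigma=\min_{B\in\CC}\|B-G\|_Q$, $\ell_k=\|A^{k+1}-G\|_Q$ and $c_k=\|C(A^k)-G\|_Q$. Then $\ell_{-1}=0$ and $\ell_k\le\sigma\le c_k$. From $A^{k+1}\in\mathcal H(A^k)$ we get $\|A^{k+1}-A^k\|\ge\frac12\|C(A^k)-A^k\|$. Together with $A^{k+1}\in\mathcal G_k$, this gives
$$\ell_k^2-\ell_{k-1}^2\ge\|A^{k+1}-A^k\|_Q^2\ge\frac1{4\kappa}\|C(A^k)-A^k\|_Q^2.$$
Moreover, $0\le c_k-\ell_k\le c_k-\ell_{k-1}\le\|C(A^k)-A^k\|_Q$. The result follows from Lemma \ref{lem:seq} with $\beta=4\kappa$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Comparison on explicit examples}\label{sec:examples}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We begin with iteration \eqref{eq:abh}, which is described in \cite{ABH:2026} as locally quadratically convergent. Matrices of order two show that, in general, it converges neither globally nor superlinearly.

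\begin{proposition}
Let $G=\left(\begin{smallmatrix}1&g\\ g&1\end{smallmatrix}\right)$. For $g=5/4$, iteration \eqref{eq:abh} has a cycle of length two. For $g>2$, there are starting points arbitrarily close to $\oy$ from which it does not converge superlinearly.
\end{proposition}

\begin{proof}
Let $g=5/4$ and $X^0=\frac58\left(\begin{smallmatrix}1&2\\2&4\end{smallmatrix}\right)$. Then $P(X^0)=X^0$ and $\diag(V(X^0))=(\frac15,\frac45)$. The step is $(\frac{15}8,-\frac{15}8)$, so $X^1=\frac58\left(\begin{smallmatrix}4&2\\2&1\end{smallmatrix}\right)$. By symmetry, $X^2=X^0$.

Let $g>2$. The matrix $\overline X$ has both diagonal entries equal to $2-g$, and its eigenvalues are $2$ and $2-2g$. By the remark after Theorem \ref{thm:linear}, iterates started close enough to $\overline X$ stay close and converge to it. Each $X^k$ then has exactly one positive eigenvalue $\lambda_1$, with a unit eigenvector $u$ proportional to $(1,\tau)$ for some $\tau>0$. The step has entries $u_i^{-2}-\lambda_1$, whose difference is $\tau^2-\tau^{-2}$. The number $s_k=(X^k_{11}-X^k_{22})/g$ equals $\tau^{-1}-\tau$, and hence
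$$s_{k+1}=\Big(1-\frac1g\sqrt{s_k^2+4}\Big)s_k.$$
For small $s_0\ne0$, the ratio $s_{k+1}/s_k$ tends to $1-2/g>0$. Since $\|y^k-\oy\|\ge g|s_k|/\sqrt2$, the convergence is not superlinear.
\end{proof}

The usual way to obtain a correlation matrix from one spectral decomposition is to rescale $P(G)$ to unit diagonal \cite{Rebonato:2000,HS:bounds}. This construction admits no analogue of Theorem \ref{thm:one}. For $G=ee^T+t(e_1e_2^T+e_2e_1^T)$ with $t>0$, we have
$$\delta\le\sqrt2\,t,\qquad P(G)=ee^T+\tfrac t2(e_1+e_2)(e_1+e_2)^T.$$
Rescaling changes $4(n-2)$ entries from $1$ to $(1+t/2)^{-1/2}$. As $t\downarrow0$, the result is therefore at distance at least $\big(\sqrt{(n-2)/8}-o(1)\big)\delta$ from $G$.

Next we consider Higham's alternating projections with Dykstra's correction. As shown in \cite{Malick:2004}, its positive semidefinite iterates are $Y^k=P(G+\Diag(y^k))$, where $y^0=0$ and $y^{k+1}=y^k+e-\diag(Y^k)$.

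\begin{proposition}
For every $n$ divisible by $4$, there is $G\in\sym^n\setminus\CC$ with unit diagonal and entries in $\{0,1\}$ for which alternating projections give
$$\|Y^k-\oC\|=\frac\delta2\Big(1-\frac3n\Big)^k,\qquad\|\widehat Y^k-G\|^2\ge\delta^2+\frac{\delta^2}{16}\Big(1-\frac3n\Big)^{2k},\qquad k\in\N,$$
where $\widehat Y^k$ is $Y^k$ rescaled to unit diagonal.
\end{proposition}

\begin{proof}
Let $n=4m$. Let $G$ be the Kronecker product of the circulant matrix with first row $(1,1,0,1)$ and the $m\times m$ matrix of ones. Its nonzero eigenvalues are $3m,m,m,-m$, and its spectral projectors have constant diagonals. For $0\le t\le m$, every diagonal entry of $P(G-t\Id)$ is thus $(5m-3t)/n$. It follows that $\oy=-\frac m3e$ and $\delta^2=\frac43m^2$. By induction, $y^k=-\frac m3(1-r)e$ with $r=(1-3/n)^k$.

In a common eigenbasis, the nonzero eigenvalues of $Y^k$ and $\oC$ are $\frac m3(8+r,2+r,2+r)$ and $\frac m3(8,2,2)$. This gives the first formula. Since $\widehat Y^k=\frac4{4+r}Y^k$, we also find
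$$\|\widehat Y^k-\oC\|=\frac{\sqrt2\,r}{4+r}\,\delta\ge\frac r4\,\delta.$$
Finally, $\|B-G\|^2\ge\delta^2+\|B-\oC\|^2$ for every $B\in\CC$, because $\oC$ is the projection of $G$ onto $\CC$.
\end{proof}

Hence, for small $\eps$, alternating projections need at least of the order of $n\log(1/\eps)$ steps in the worst case to reach the factor $1+\eps$. In this example $\|\oy\|^2=n\delta^2/12$, which is the growth mentioned in the introduction.

Our last example shows that the dependence on $\eps$ in Theorem \ref{thm:main} is the true one for \eqref{eq:iter}.

\begin{proposition}
There is $c>0$ with the following property. For all sufficiently small $\eps>0$, there is $G\in\sym^3$ with unit diagonal for which iteration \eqref{eq:iter}, started at $y^0=0$, satisfies $\|C(X^k)-G\|>(1+\eps)\delta$ for all $k\le c/\eps$.
\end{proposition}

\begin{proof}
Let $A=\left(\begin{smallmatrix}0&1&0\\1&0&1\\0&1&0\end{smallmatrix}\right)$ and $G=\Id+gA$ with $g\ge5$. The two largest eigenvalues of $A$ differ by $\sqrt2$, and its leading eigenvector is $(\frac12,\frac1{\sqrt2},\frac12)$. By continuity, there is $\alpha>0$ such that the following holds for every diagonal $D$ with $\|D\|_2\le\alpha$: the two largest eigenvalues of $A+D$ differ by at least $1$, and its leading unit eigenvector $u>0$ satisfies $u_1/u_2\le\frac34$ and $u_i^2\ge\frac15$ for all $i$.

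Suppose that $X^k=g(A+D)+t\Id$ with such a $D$ and some $t\in\R$. Then $h_i(X^k)=u_i^{-2}-\lambda_1$, because $\lambda_2+u_i^{-2}-\lambda_1\le5-g\le0$. So $X^{k+1}$ has the same form, with $D$ changed by at most $5/(2g)$ in spectral norm. By induction, this description is valid for all $k\le2\alpha g/5$. For these $k$,
$$C(X^k)_{12}=u_1u_2\min\{u_1^{-2},u_2^{-2}\}=u_1/u_2\le\tfrac34,$$
and so $\|C(X^k)-G\|^2\ge2(g-\frac34)^2+2(g-1)^2$. On the other hand, $\delta^2\le\|ee^T-G\|^2=4(g-1)^2+2\le4g^2$. Subtracting,
$$\|C(X^k)-G\|^2-\delta^2\ge g-\frac{23}8\ge\frac g3\ge\frac{\delta^2}{12g}.$$
Take $g=1/(36\eps)$ with $\eps\le1/180$. Then $\|C(X^k)-G\|^2\ge(1+3\eps)\delta^2>(1+\eps)^2\delta^2$, and the claim holds with $c=\alpha/90$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Concluding remarks}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

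The diagonal iteration of \cite{ABH:2024} linearizes $n$ scalar equations that can be solved exactly at negligible extra cost. Their exact solution provides both an ascent step and a correlation matrix, and the gain of the step controls the suboptimality of the matrix with absolute constants. As a result, any fixed relative accuracy in the nearest correlation matrix problem costs a fixed number of spectral decompositions and matrix products. All our statements concern exact arithmetic, and we have not tested the method numerically. Two questions remain open: whether a different method with the same cost per step attains a dimension-free bound of smaller order than $1/\eps$, and whether such bounds exist when diagonal blocks are prescribed instead of diagonal entries.

\end{document}
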